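# Limits of Repeated-Nonlinearity Constraints in Lipschitz Estimation for Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

LipSDP bounds the Lipschitz constant of a neural network with $n$ hidden neurons by a semidefinite program (SDP). For the constant with one of the two points fixed, its authors proposed $O(n^2)$ further variables that couple neurons sharing an activation, and left their effectiveness open. We show that each such variable is forced to be zero unless its two pre-activations coincide at the fixed point. We then study bias-free networks at the origin, where all pre-activations coincide. We construct networks with $\ell$ hidden layers of width $w$ on which the SDP exceeds the true constant of every admissible activation by a factor $w^{\ell-1/2-o(1)}$. This gap persists if one adds the standard ReLU-specific constraints, or all constraints on $w^{o(1)}$ neurons that follow from slope restriction. Unless FPT = W[1], every polynomial-time method loses a factor $n^{\ell-1-o(1)}$. Conversely, the SDP never exceeds the constant of the worst activation by more than $2(64n^2)^\ell$.

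## 1 Introduction

The Lipschitz constant of a function $f$ *at a point* $y$ is the least $L$ such that
$$\|f(x)-f(y)\|_2\le L\|x-y\|_2\quad\text{for all }x. \tag{1}$$
It can be much smaller than the global Lipschitz constant, and it suffices when one input, such as an equilibrium, is distinguished.

Fazlyab, Robey, Hassani, Morari and Pappas [1] bound the global constant of a neural network by an SDP, called LipSDP, that uses only slope bounds for each neuron. Their appendix observes that (1) admits more constraints, because any two neurons apply the same function. It leaves the effect of these constraints to future work.

**Our contributions.** We determine when the extra constraints can be used at all. For bias-free networks at the origin, we determine the worst-case accuracy of the resulting SDP, and of the best polynomial-time method, up to a factor of about two in the exponent.

**Our approach.** The dual SDP replaces real signals by vectors, which can be orthogonal. Real signals can always be ordered by size. Averaging an activation over $N$ multiples of one real signal erases its finite differences along any smaller signal, up to an error of about $1/N$. Among $d$ signals, only the smallest escapes. One layer can therefore shrink all but one signal by nearly its width, while the SDP sees no comparable shrinkage. A final layer suppresses the few signals that escaped.

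**Our results.**

- For almost all biases, the enlarged SDP returns exactly the global LipSDP bound (Theorem 1).
- Without biases, it can be loose by $w^{\ell-1/2-o(1)}$, even with ReLU-specific constraints (Theorem 2).
- Unless FPT = W[1], no polynomial-time method achieves the factor $n^{\ell-1-\varepsilon}$ (Theorem 3).
- Coupling $k$ neurons at a time gains at most $2(64k^2)^\ell$, and the total loss is at most $2(64n^2)^\ell$ (Theorem 4).

**Related work.** Multipliers for repeated nonlinearities come from absolute stability theory, where they are described by doubly hyperdominant matrices [3, 4, 5]. Pauli et al. [2] showed that the pairwise terms are unsound for the global constant. ReLU-specific constraints appear in [6, 7], and Noori et al. [8] describe all quadratic constraints for repeated ReLU. We know of no earlier bound, in terms of width and depth, on the worst-case accuracy of the pairwise multipliers.

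For the global constant with one hidden layer and scalar output, Wang, Prakriya and Jha [9] show that LipSDP is within $\sqrt{\pi/2}$ of the maximum over activation patterns. Mao, Zhang and Vechev [10] prove that multi-neuron convex relaxations are incomplete. Froese et al. [11] prove parameterized inapproximability for Lipschitz constants of ReLU networks. Those two results fix the activation. Our networks have a small constant for all slope-restricted activations at once.

Several ingredients have precedents. Signed measures that nearly vanish under most projections are used to separate sliced from ordinary Wasserstein distances [12, 13]. The Gaussian rounding step in Theorem 4 follows He, Luo, Nie and Zhang [14]. The estimate in Proposition 1 is of the kind satisfied by Ribe's quasi-linear function $t\log|t|$ [16].

### 1.1 Motivating applications

**Pointwise robustness.** A bound on (1) at a test point gives a certified radius there. Theorem 1 shows that the pairwise variables generically cannot enlarge it.

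**Stability of closed-loop systems.** Small-gain arguments use (1) at an equilibrium. A bias-free controller keeps the equilibrium at the origin, which is the setting of Theorems 2–4.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $e_i$ for standard basis vectors, $\delta_x$ for a point mass and $\hat\nu$ for a Fourier transform.

## 2 LipSDP with repeated nonlinearities

### 2.1 Problem statement

Consider the network
$$x^0=x,\qquad x^{t+1}=\varphi(W^tx^t+b^t)\quad(0\le t<\ell),\qquad f(x)=W^\ell x^\ell+b^\ell, \tag{2}$$
with $n$ hidden neurons in total. The activation $\varphi$ acts entrywise and is *slope-restricted*: its chord slopes lie in $[\alpha,\beta]$, where $0\le\alpha<\beta$. Put $c=(\alpha+\beta)/2$ and $r=(\beta-\alpha)/2$. Slope restriction says that
$$\varphi(t)=ct+r\psi(t)\quad\text{with }\psi\text{ 1-Lipschitz}.$$

Stack $x^0,\dots,x^\ell$ into $\mathbf x$. As in [1], write $z=A\mathbf x+b$ for the pre-activations, $v=B\mathbf x$ for the activations and $C\mathbf x+b^\ell$ for the output. Their values at the input $y$ are denoted by $\mathbf y$, $z^*$ and $v^*$.

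### 2.2 Quadratic constraints for a repeated activation

A quadratic polynomial $Q(z,v)$ is *valid* for $\varphi$ if it is nonnegative whenever $v=\varphi(z)$. A valid $Q$ certifies (1) with $L=\sqrt\rho$ if
$$|C(\mathbf x-\mathbf y)|^2-\rho|x^0-y|^2+Q(A\mathbf x+b,B\mathbf x)\le0\quad\text{for all }\mathbf x. \tag{3}$$
This is the matrix inequality in the appendix of [1]. Let $q(s,t)=2(t-\alpha s)(\beta s-t)$ and take
$$Q=\sum_i\lambda_i\,q(z_i-z_i^*,v_i-v_i^*)+\sum_{i<j}\lambda_{ij}\,q(z_i-z_j,v_i-v_j),\qquad\lambda\ge0. \tag{4}$$
The first sum is Lemma 1 of [1] with one point fixed. Used alone, it gives the global bound LipSDP-Neuron. The second sum is Lemma 2 of [1]. Let $L_{\rm pair}$ be the infimum of $\sqrt\rho$ subject to (3) and (4).

### 2.3 Generic points

**Theorem 1 (The coupling variables vanish).**

*(i) Every solution of (3) and (4) has $\lambda_{ij}=0$ whenever $z_i^*\ne z_j^*$. If the entries of $z^*$ are distinct, then $L_{\rm pair}$ equals the LipSDP-Neuron bound. For fixed weights and $y$, this holds for almost every choice of biases.*

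*(ii) Suppose the entries of $z^*$ are distinct and all slopes $(v_i^*-v_j^*)/(z_i^*-z_j^*)$ lie strictly between $\alpha$ and $\beta$, as they do for $\tanh$ on $[0,1]$. Then the bound is unchanged even if the second sum in (4) may be any quadratic polynomial valid for all slope-restricted activations.*

### 2.4 Centered multi-layer networks

By Theorem 1, the coupling variables require ties. All neurons are tied when the network is *centered*: its biases vanish, $y=0$ and $\varphi(0)=0$. We assume this from now on.

Let $\mathcal S$ be the class of slope-restricted activations with $\varphi(0)=0$. For fixed weights, let $L(\varphi)$ be the constant in (1), and put
$$L_*=\sup_{\varphi\in\mathcal S}L(\varphi).$$
The SDP sees only $\alpha$ and $\beta$, so $L_*\le L_{\rm pair}$. The value $L_*$ is the best bound that repetition and slope restriction can justify.

We also consider a stronger SDP for the activation $\varphi_0(t)=ct+r|t|$, which is ReLU when $[\alpha,\beta]=[0,1]$. Put $u=(v-cz)/r$. Let $L_{\rm relu}$ be the bound from (3) when $Q$ ranges over nonnegative combinations of
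$$\pm(u_i^2-z_i^2)\qquad\text{and}\qquad(u_i\pm z_i)(u_j\pm z_j), \tag{5}$$
with independent signs. These are the complementarity and nonnegativity constraints used in [6, 7]. They generate $(z-u)^\top P(z+u)$ for every matrix $P$ with nonpositive off-diagonal entries. This includes (4) and all doubly hyperdominant multipliers, so $L(\varphi_0)\le L_{\rm relu}\le L_{\rm pair}$.

**Theorem 2 (A loss of nearly the width per layer).** *For every $\varepsilon\in(0,1)$ there is $w_0$ with the following property. For all $w\ge w_0$ and $\ell\ge1$, some centered scalar-output network with $\ell$ hidden layers of width at most $w$ has $L_{\rm relu}>0$ and*
$$L_{\rm pair}\ \ge\ L_{\rm relu}\ \ge\ w^{(1-\varepsilon)\ell-1/2}\,L_*.$$

The same loss per layer applies to all efficient methods.

**Theorem 3 (Hardness).** *Fix $\ell\ge2$ and $\varepsilon\in(0,1)$. Unless FPT = W[1], no polynomial-time algorithm takes a centered network with $\ell$ hidden layers and rational weights and returns $\hat L$ with*
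$$L(\varphi_0)\le\hat L\le n^{\ell-1-\varepsilon}L_*.$$

The algorithm need only be sound for $\varphi_0$. The theorem therefore covers ReLU-specific methods as well as methods for the whole class $\mathcal S$.

### 2.5 Variants that couple more neurons

Let $L_k$ be the bound from (3) when $Q$ is any finite sum of quadratic forms, each valid for all of $\mathcal S$ and each involving at most $k$ neurons. These neurons may lie in different layers.

Lower-order terms would add nothing. The quadratic part of (3) must hold by itself, and the quadratic part of a valid constraint is valid because $\mathcal S$ is closed under $\varphi\mapsto s\varphi(\cdot/s)$.

**Theorem 4 (Upper bounds).** *Every centered network satisfies*
$$L_{\rm pair}\le2(64k^2)^\ell L_k\quad(k\ge2)\qquad\text{and}\qquad L_{\rm pair}\le2(64n^2)^\ell L_*.$$

For the networks of Theorem 2, it follows that
$$L_k\ge\frac1{2\sqrt w}\left(\frac{w^{1-\varepsilon}}{64k^2}\right)^{\ell}L_*.$$

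## 3 Examples

This section describes the networks behind the lower bounds. All proofs are in the appendix.

**Averaging erases smaller differences.** Fix an integer $N\ge2$. For real $a$ and $b$, define
$$(S_a\psi)(t)=\frac1N\sum_{i=0}^{N-1}\psi(t+ia/N),\qquad(D_b\psi)(t)=\frac{\psi(t)-\psi(t+b)}2.$$

**Lemma 1.** *If $\psi$ is 1-Lipschitz, $2^p\ge N$ and $|b|\le|a|/2$, then $\|S_a^pD_b^p\psi\|_\infty\le(p+1)|a|/N$.*

**The layers in Theorem 2.** Fix $d\ge2$. A *stage* is a list $\mu_0,\dots,\mu_d$ of finitely supported signed measures on a cube $[1,R]^d$, each of which annihilates affine functions. With $H=3R\sqrt d$, it maps $(a_0,a)\in\mathbb R\times\mathbb R^d$ to
$$a'_m=\int\big[\varphi(Ha_0+\langle\zeta,a\rangle)-\varphi(Ha_0-\langle\zeta,a\rangle)\big]\,d\mu_m(\zeta),\qquad0\le m\le d. \tag{6}$$
This is a bias-free hidden layer with two neurons per atom. Composing stages and merging adjacent linear maps gives a network of the form (2). We use two kinds of stage.

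*Averaging stage.* Let $p\ge2$. Each $\mu_m$ is a product measure translated by $(1,\dots,1)$. In every coordinate $j\ne m$, its factor is the $p$-fold convolution of $(\delta_0-\delta_1)/2$. If $m\ge1$, its factor in coordinate $m$ is the $p$-fold convolution of the uniform distribution on $\{2i/N:0\le i<N\}$.

*Closing stage.* Let $M\ge2$ be a power of two. The Rudin–Shapiro sign sequence of length $M/2$ has Fourier transform bounded by $\sqrt M$ [15]. Appending its negative gives signs $\sigma_1,\dots,\sigma_M$ with sum zero and $|\hat\sigma|\le2\sqrt M$. Set
$$\mu_m=M^{-d}\sum_{\zeta\in\{1,\dots,M\}^d}\sigma_{\zeta_1}\cdots\sigma_{\zeta_d}\ \delta_{\zeta+mM(1,\dots,1)}.$$

**An example with explicit constants.** The threshold $w_0$ in Theorem 2 is large. A simpler family gives half the exponent at moderate widths. Let
$$\bar\varphi(t)=\frac1{N^2}\sum_{j=1}^{N^2}\frac{\varphi(e^{j/N}t)-\varphi(-e^{j/N}t)}{2e^{j/N}}.$$
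Consider the layer that maps $(x_1,x_2)$ to the two numbers $\bar\varphi(x_1\pm x_2)-\bar\varphi(x_1)\mp\bar\varphi(x_2)$. Its width is $w=8N^2$.

**Proposition 1.** *The composition of $\ell$ such layers has $L_{\rm pair}\ge r^\ell$ and $L_*\le(12r/N)^\ell$. Hence $L_{\rm pair}\ge(\sqrt w/34)^\ell L_*$.*

## 4 Conclusions and future work

The pairwise variables proposed in [1] have no effect at generic points. For centered networks of fixed depth, the worst-case value of $L_{\rm pair}/L_*$ lies between $n^{\ell-1/2-o(1)}$ and $O(n^{2\ell})$. Unless FPT = W[1], no efficient method has an exponent below $\ell-1$.

We have not determined the exact exponent. The upper bound requires the rounding to respect every pair of neurons, which is probably wasteful.

## A Appendix

### A.1 Proof of Theorem 1

(i) Note that $q(s,t)=2\big(r^2s^2-(t-cs)^2\big)$. For $\tau\in(0,1)$, let $\mathbf x_\tau$ be the stacked vector produced at the input $y$ by the activation $t\mapsto ct+(1-\tau)r\psi(t)$. Induction over the layers gives $|\mathbf x_\tau-\mathbf y|=O(\tau)$.

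Insert $\mathbf x_\tau$ into (3). The first two terms and the first sum of (4) are $O(\tau^2)$. For each pair of neurons,
$$q(z_i-z_j,v_i-v_j)\ge2r^2\big(1-(1-\tau)^2\big)(z_i-z_j)^2\ge2r^2\tau\big(z_i^*-z_j^*+O(\tau)\big)^2.$$
Dividing by $\tau$ and letting $\tau\to0$ gives $\sum_{i<j}\lambda_{ij}(z_i^*-z_j^*)^2\le0$. This proves the first claim. When all $\lambda_{ij}$ vanish, (3) is the LipSDP-Neuron inequality in the variable $\mathbf x-\mathbf y$.

If neuron $j\ne i$ is in a layer no earlier than that of $i$, then $z_j^*-z_i^*$ equals the bias of $j$ plus a function of the other biases. By Fubini's theorem, ties occur on a null set.

(ii) Let $Q'$ be the polynomial replacing the second sum. Taking $\mathbf x=\mathbf y$ in (3) gives $Q'(z^*,v^*)\le0$. Every $(z,v)$ near $(z^*,v^*)$ can be interpolated by a slope-restricted function, so $Q'\ge0$ near that point. Thus $Q'$ has a local minimum of value zero. A local minimum of a quadratic polynomial is global. Hence $Q'\ge0$ everywhere, and deleting it preserves (3). ∎

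### A.2 Vector trajectories

In a centered network, $(x,u)$ are linear coordinates for $\mathbf x$. In these coordinates $z=Ex+Gu$, where $G$ is strictly block lower triangular with respect to the layers.

A *vector trajectory* $(X,U)$ assigns a vector in a Euclidean space to each entry of $(x,u)$. The pre-activations $Z$ and the output $F$ are given by the same linear formulas as before. We evaluate quadratic forms by reading products as inner products. The squared norm of a list of vectors is the sum of their squared norms.

Summing (3) over the coordinates of the Euclidean space gives *weak duality*: if every allowed $Q$ is nonnegative on a vector trajectory with $X\neq0$, then the corresponding bound is at least $|F|/|X|$. For (4), with the convention $Z_0=U_0=0$, the condition reads
$$|U_i-U_j|\le|Z_i-Z_j|\qquad(0\le i<j\le n). \tag{7}$$

The SDP for $L_{\rm pair}$ is strictly feasible. Indeed, choose the $\lambda_i$ constant on each layer and successively large from the last layer to the first, and then choose $\rho$ large. By strong duality, some vector trajectory satisfies (7) with $|X|\le1$ and $|F|=L_{\rm pair}$.

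### A.3 Proof of Lemma 1

We may assume $a\ne0$. Let $\bar S_a\psi(t)=\int_0^1\psi(t+sa)\,ds$. The operators $S_a$, $\bar S_a$ and $D_b$ commute, preserve 1-Lipschitz functions and do not increase the supremum norm.

For 1-Lipschitz $\psi$ we have $\|(S_a-\bar S_a)\psi\|_\infty\le|a|/N$. Telescoping gives
$$\|(S_a^p-\bar S_a^p)D_b^p\psi\|_\infty\le p|a|/N.$$
If $\Psi'=\psi$, then $a\bar S_aD_b\psi=-2D_aD_b\Psi=b\bar S_bD_a\psi$. Therefore
$$\|\bar S_a^pD_b^p\psi\|_\infty=|b/a|^p\,\|\bar S_b^pD_a^p\psi\|_\infty\le2^{-p}|a|/2\le|a|/N.$$
Adding the two bounds proves the lemma. ∎

### A.4 Proof of Theorem 2

**Parameters.** Let $h_0=\lceil1/\varepsilon\rceil$, $d=\lceil4(h_0+1)/\varepsilon\rceil$ and $p=\lceil\log_2w\rceil$. Let
$$N=\left\lfloor\frac{w}{2(d+1)(p+1)^d}\right\rfloor,$$
and let $M$ be the largest power of two with $2(d+1)M^d\le w$. Both kinds of stage then have width at most $w$.

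A *block of depth $h\le h_0$* consists of $h-1$ averaging stages followed by a closing stage. Compose $\lceil\ell/h_0\rceil$ blocks of total depth $\ell$, and keep one output coordinate. Put $\gamma=1/(2\pi\sqrt{d+1})$.

**Step 1: the SDP value is large.** Each stage admits a $\tfrac12$-Lipschitz map $Y$, from the union of its supports to $\mathbb R^{d+1}$, such that
$$|Y|\le\tfrac12\qquad\text{and}\qquad\int Y\,d\mu_m=\gamma e_m\quad(0\le m\le d). \tag{8}$$

For a closing stage, the supports are disjoint sets of integer points. On the support of $\mu_m$, take $Y=\gamma e_m$ times the sign of the atom.

For an averaging stage, take
$$Y_m(\zeta)=\gamma\prod_{1\le j\le d,\ j\ne m}\cos\big(\pi(\zeta_j-1)\big).$$
A product of cosines in distinct variables has gradient of norm at most $\pi$. This gives both required bounds. Clearly $\int Y_m\,d\mu_m=\gamma$. If $m'\ne m$ and $m'\ge1$, then $Y_{m'}$ does not depend on coordinate $m'$, in which $\mu_m$ has total mass zero. If $m\ge1$, then $\int Y_0\,d\mu_m=0$ because $\sum_{j=0}^{N-1}e^{2\pi ij/N}=0$. This proves (8).

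Extend $Y$ to the negatives of the supports as an odd map. It remains $\tfrac12$-Lipschitz, since the two cubes are at distance at least 2.

Take orthonormal vectors $e_\infty$ and $e^t_m$, for $0\le t\le\ell$ and $0\le m\le d$. Put $s_t=(2r\gamma)^t/\sqrt{d+1}$. Suppose stage $t+1$ receives the signals $(s_te^t_m)_m$. Its neurons are indexed by the points $\zeta$ of the supports and their negatives, and they have
$$Z=s_t\Big(He_0^t+\sum_{j=1}^d\zeta_je_j^t\Big).$$
Assign
$$U=s_t\Big(\eta(\zeta)e_\infty+\sum_{m=0}^dY_m(\zeta)e_m^{t+1}\Big),\qquad\eta=\sqrt{H^2+|\zeta|^2-|Y|^2}\ \ge H.$$
In (6), the linear part of the activation cancels. The $e_\infty$ components also cancel, because $\eta$ is even. By (8), the stage outputs $(s_{t+1}e_m^{t+1})_m$. We obtain a vector trajectory with $|X|=1$ and $|F|=s_\ell$.

We now check (5). By construction $|U|=|Z|$ for every neuron.

*Two neurons in the same stage.* Each $U$ is orthogonal to each $Z$. Moreover,
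$$|\eta(\zeta)-\eta(\zeta')|\le\frac{2R\sqrt d+1/2}{2H}\,|\zeta-\zeta'|\le\tfrac12|\zeta-\zeta'|.$$
Hence $|U-U'|\le|Z-Z'|$, which gives $\langle U,U'\rangle\ge\langle Z,Z'\rangle$. Also $\langle Z,Z'\rangle\ge0$, since $H\ge R\sqrt d$. So $\langle U\pm Z,U'\pm Z'\rangle\ge0$ for all signs.

*Two neurons in different stages.* Let the primed neuron be the later one, and let $s,s'$ be the two scales. Then $\langle Z,Z'\rangle=\langle Z,U'\rangle=0$. We also have $\langle U,U'\rangle\ge ss'HH'$ and $|\langle U,Z'\rangle|\le ss'H'$. Since $H\ge1$, all four inner products are again nonnegative.

Weak duality now gives
$$L_{\rm relu}\ge(2r\gamma)^\ell/\sqrt{d+1}. \tag{9}$$

**Step 2: a flat spectrum gives small integrals.** Let $\nu$ be a signed measure of total mass zero, supported on an interval of length $I>0$, with $|\hat\nu|\le K$. We claim that every 1-Lipschitz $\psi$ satisfies
$$\Big|\int\psi\,d\nu\Big|\le IK. \tag{10}$$

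Let $g(t)=\nu((t,\infty))$. The left side is at most $\|g\|_1$. We have $|\hat g(\omega)|\le\min\{\|g\|_1,K/|\omega|\}$. Apply Cauchy–Schwarz and Plancherel, splitting the integral at $|\omega|=\pi/(2I)$:
$$\|g\|_1^2\le\frac I{2\pi}\int|\hat g|^2\le\tfrac12\|g\|_1^2+\frac{2I^2K^2}{\pi^2}.$$
This proves (10).

**Step 3: every real activation gives a small value.** Fix $\varphi\in\mathcal S$. The measures annihilate affine functions, so we may replace $\varphi$ by $r\psi$ in (6).

Consider output $m\ge1$ of an averaging stage. Each of the two integrals in (6) is $r$ times a value of
$$S^p_{\pm2a_m}\prod_{1\le j\le d,\ j\ne m}D^p_{\pm a_j}\psi.$$
If some $j\in\{1,\dots,d\}\setminus\{m\}$ has $|a_j|\le|a_m|$, then Lemma 1 gives
$$|a'_m|\le r\theta|a_m|,\qquad\theta=4(p+1)/N.$$
This condition fails for at most one $m$, namely a strict minimizer of $|a_m|$.

Suppose a block of depth $h$ receives signals bounded by $V$. By induction, after $t$ averaging stages at most $t$ of the signals $a_1,\dots,a_d$ exceed $(r\theta)^tV$. So at the closing stage there is a set $J$ of $h-1$ indices outside which these signals are bounded by $V'=(r\theta)^{h-1}V$. We need no bound on $a_0$ or on the signals in $J$.

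In either integral of the closing stage, fix the coordinates in $J$. There are $M^{h-1}$ ways to do so. Apart from the factor $M^{-d}$, the remaining sum integrates $r\psi$ against a translated convolution of $d-h+1$ dilates of $\sigma$. This measure has mass zero and lies in an interval of length $dMV'$. Its Fourier transform is at most $(2\sqrt M)^{d-h+1}$. By (10), every output of the block is at most
$$2rM^{h-1-d}\cdot dMV'\cdot(2\sqrt M)^{d-h+1}\ \le\ d\,2^{d+1}\,r^h\theta^{h-1}M^{-(d-h-1)/2}\,V.$$

Here $\theta=O((\log w)^{d+1}/w)$ and $M^{(d-h-1)/2}=\Omega(w^{1/2-\varepsilon/8})$, with constants depending only on $\varepsilon$. For $w\ge w_0(\varepsilon)$, the last display is therefore at most
$$\frac{(2r\gamma)^h}{\sqrt{d+1}}\;w^{-(h-1/2-\varepsilon/4)}\,V.$$

Multiply over the blocks, of which there are at most $\varepsilon\ell+1$, and compare with (9). We obtain $L_{\rm relu}\ge w^\chi L_*$, where
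$$\chi=\ell-(\varepsilon\ell+1)\left(\tfrac12+\tfrac\varepsilon4\right)\ge(1-\varepsilon)\ell-\tfrac12.\qquad∎$$

### A.5 Proof of Theorem 3

We reduce from deciding whether a graph on $\{1,\dots,M\}$ has a clique of size $d$. This problem is W[1]-complete with parameter $d$ [17]. Assume $M,d\ge2$ and that the graph has an edge.

**Tests.** A *test* $e$ consists of a linear form $g_e$ in $a=(a_0,\dots,a_d)$ and a set $R_e$ of integers. We use the following tests:

- for $1\le i\le d$, the form $a_i$ with $R_e=\{1,\dots,M\}$;
- for $1\le i<j\le d$, the form $a_i+Ma_j$ with $R_e=\{\sigma+M\tau:\sigma,\tau\text{ adjacent}\}$.

For $\xi\in R_e$, put $A_{e,\xi}(a)=16M^2(g_e(a)-\xi a_0)$. The absolute values of its coefficients sum to at most $64M^4$.

If there is no clique, then every $a$ *fails* some test $e$, meaning that
$$|A_{e,\xi}(a)|\ge2\|a\|_\infty\quad\text{for all }\xi\in R_e.$$
To see this, let $a\ne0$. If $\|a\|_\infty\ge2M|a_0|$, use the first kind of test on the largest coordinate. Otherwise, suppose no test fails. Then each $g_e(a/a_0)$ is within $1/(4M)$ of $R_e$. Round $a_1/a_0,\dots,a_d/a_0$ to the nearest integers. Each rounded pair form differs from an element of $R_e$ by less than 1, so it belongs to $R_e$. The rounded values form a clique, a contradiction.

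**The network.** Let $N$ be large, and let $p$ be the least integer with $p\equiv2\pmod4$ and $2^p\ge N$. For each test, define a bias-free layer $\Gamma_e:\mathbb R^{d+1}\to\mathbb R^{d+1}$ by
$$\Gamma_e(a)_i=\sum_{\xi\in R_e}\big(S^p_{A_{e,\xi}(a)}D^p_{a_i}\varphi\big)(-pa_i/2).$$
Put $\theta=64M^6(p+1)/N$. Since $D^p$ annihilates affine functions, Lemma 1 shows that the terms with $|A_{e,\xi}(a)|\ge2\|a\|_\infty$ contribute at most $r\theta\|a\|_\infty$ in total.

The first $\ell-1$ layers compute, in parallel, $\Gamma_{e_{\ell-1}}\circ\dots\circ\Gamma_{e_1}(x)$ for all sequences of tests. The number $K$ of sequences satisfies $d\le K\le d^{2\ell}$. Let $b_1,\dots,b_K$ be the zeroth coordinates of the results. The last layer outputs
$$f(x)=\big(D^2_{b_1}\cdots D^2_{b_K}\varphi\big)(-b_1-\dots-b_K).$$
The weights are rational, and $n\le\ell K(d+1)M^2N(p+1)^2+3^K$.

**If there is no clique.** Fix $\varphi\in\mathcal S$ and $x$. At each layer, follow a test that the current vector fails. This produces an index $j$ with $|b_j|\le(r\theta)^{\ell-1}|x|$. Since $|f(x)|\le r\min_j|b_j|$, we get
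$$L_*\le r^\ell\theta^{\ell-1}. \tag{11}$$

**If there is a clique.** Let $a^*=(1,\sigma_1,\dots,\sigma_d)$ list its vertices, and take $\varphi=\varphi_0$. At integer points, $D_1^2|\cdot|$ equals $\tfrac12$ at $-1$ and vanishes elsewhere. For even $j\ge2$, it follows that
$$(D_b^j\varphi_0)(-jb/2)=r\,c_j|b|,\qquad c_j=(-1)^{j/2-1}\,2^{1-j}\binom{j-2}{j/2-1}.$$
We have $1/(2j)\le|c_j|\le1$, and $c_p>0$.

For each test, exactly one $\xi$ has $A_{e,\xi}(a^*)=0$. The others have $|A_{e,\xi}(a^*)|\ge16M^2\ge2\|a^*\|_\infty$. Hence
$$\|\Gamma_e(a^*)-rc_pa^*\|_\infty\le r\theta M.$$
The map $\Gamma_e$ is positively homogeneous. It is $r\Lambda$-Lipschitz in the supremum norm, where $\Lambda=65pM^6$. By induction, every result after $t$ layers is within $t(r\Lambda)^t\theta$ of $(rc_p)^ta^*$.

The last layer is $rK$-Lipschitz in the supremum norm. It equals $rc_{2K}|b|$ when all its inputs equal $b$. Since $|a^*|\le(d+1)M$,
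$$L(\varphi_0)\ge\frac{r^\ell}{(d+1)M}\left(\frac1{4K(2p)^{\ell-1}}-K\ell\Lambda^{\ell-1}\theta\right). \tag{12}$$

**Comparison.** Take $N=(3^KM)^{C_0}$ for an integer $C_0$. Then $d$, $K$, $M$ and $3^K$ are at most $N^{1/C_0}$, and $p=O(\log N)$. Let $\delta=\varepsilon/(2\ell+2)$. If $C_0$ is large in terms of $\ell$ and $\varepsilon$, then:

- $n\le N^{1+\delta}$;
- the bound (11) is at most $r^\ell N^{-(\ell-1)+\delta}$;
- the bound (12) is at least $r^\ell N^{-\delta}$.

An algorithm as in the theorem returns at least $r^\ell N^{-\delta}$ when a clique exists. Otherwise it returns at most $r^\ell N^{-\varepsilon+\ell\delta}$, which is smaller by the factor $N^{\varepsilon/2}$. It therefore decides the clique problem in time $(3^KM)^{O(1)}$. Since $K$ depends only on $d$ and the fixed $\ell$, this gives FPT = W[1]. ∎

### A.6 Proof of Theorem 4

**Step 1: reduce the slope.** Take an optimal vector trajectory from Section A.2. By (7) and Kirszbraun's theorem, there is a 1-Lipschitz map $\Phi$ of the Euclidean space with $\Phi(0)=0$ and $\Phi(Z_i)=U_i$. Define
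$$U^{(0)}=0,\qquad Z^{(j)}=EX+GU^{(j)},\qquad U_i^{(j+1)}=\Phi(Z_i^{(j)}).$$
By triangularity, $U^{(j)}$ agrees with $U$ on the first $j$ layers. Thus $U^{(\ell)}=U$.

Let $\kappa=1/(64k^2)$. Form the orthogonal direct sums
$$X'=\bigoplus_{j=0}^\ell\kappa^jX,\qquad U'=\bigoplus_{j=0}^\ell\kappa^jU^{(j)}.$$
This vector trajectory has $Z'=\bigoplus_j\kappa^jZ^{(j)}$. It satisfies $|X'|\le2$ and $|F'|\ge\kappa^\ell L_{\rm pair}$. Comparing summand $j+1$ of $U'$ with summand $j$ of $Z'$ gives
$$|U'_i-U'_{i'}|\le\kappa|Z'_i-Z'_{i'}|\qquad(0\le i<i'\le n).$$

**Step 2: project.** Take inner products with a standard Gaussian vector $g$ to obtain real signals $(x,u,z,f)$.

Suppose $|a|\le\kappa|b|$. The event $|\langle g,a\rangle|>|\langle g,b\rangle|$ requires $\langle g,b-a\rangle$ and $\langle g,b+a\rangle$ to have opposite signs. Its probability is at most $2\arcsin(\kappa)/\pi\le\kappa$.

Fix at most $k$ neurons. Together with the index 0, they form at most $k^2$ pairs. With probability at least $63/64$, all these pairs satisfy $|u_i-u_{i'}|\le|z_i-z_{i'}|$. On this event, linear interpolation gives an activation in $\mathcal S$ that produces their values.

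**Step 3: take expectations.** We claim that a quadratic form $Y$ in $g$ with $\mathbb EY<0$ has $\Pr(Y<0)\ge1/60$.

Put $W=\mathbb EY-Y$ and $s^2=\mathbb EW^2$, which is positive since $Y$ is nonzero. Diagonalizing gives $\mathbb EW^4\le15s^4$. By Hölder's inequality, $\mathbb E|W|\ge s/\sqrt{15}$. Since $W$ has mean zero,
$$\frac s{2\sqrt{15}}\le\mathbb E\max\{W,0\}\le s\sqrt{\Pr(W>0)}.$$
The event $W>0$ implies $Y<0$, which proves the claim.

By Step 2, a valid quadratic form on at most $k$ neurons is negative with probability at most $1/64$. Its expectation, which is its value on $(X',U')$, is therefore nonnegative. Weak duality gives $L_k\ge\kappa^\ell L_{\rm pair}/2$.

For the second inequality, take $k=n$. On the event in Step 2, all the real signals come from one activation in $\mathcal S$, so $L_*^2|x|^2-|f|^2\ge0$. By the claim, this form has nonnegative expectation. Hence $2L_*\ge\kappa^\ell L_{\rm pair}$. ∎

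### A.7 Proof of Proposition 1

The linear part of $\varphi$ cancels in each layer. The function $\omega(s)=(\psi(e^s)-\psi(-e^s))/(2e^s)$ is 2-Lipschitz and bounded by 1. We have
$$\bar\psi(t)=t\,\bar\omega(\log|t|),\qquad\bar\omega(s)=N^{-2}\sum_{j=1}^{N^2}\omega(s+j/N).$$
Split a shift of $s$ into a multiple of $1/N$ and a remainder. This gives $|\bar\omega(s)-\bar\omega(s')|\le2(1+|s-s'|)/N$.

Let $T=\sqrt2|x|>0$. For $0<|t|\le T$,
$$|\bar\psi(t)-t\,\bar\omega(\log T)|\le\frac{2|t|}N\Big(1+\log\frac T{|t|}\Big)\le\frac{2T}N.$$
So each of the two outputs is at most $6rT/N$. The layer multiplies Euclidean norms by at most $12r/N$, which bounds $L_*$.

For the SDP, take orthonormal vectors $e_1^t,e_2^t$ for $0\le t\le\ell$. Suppose layer $t+1$ receives $r^t(e_1^t,e_2^t)/\sqrt2$. Assign $U=se_1^{t+1}$ when $Z=s(e_1^t+e_2^t)$, and $U=se_2^{t+1}$ when $Z=s(e_1^t-e_2^t)$. Assign $U=0$ on the two axes. The layer then outputs $r^{t+1}(e_1^{t+1},e_2^{t+1})/\sqrt2$.

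Condition (7) holds along each of these lines. It holds between a diagonal and an axis of the same layer, because $s(e_1^t\pm e_2^t)$ is at distance $|s|$ from each axis. For every other pair, the two $Z$'s are orthogonal, the two $U$'s are orthogonal, and $|U|\le|Z|$ for both neurons. Weak duality gives $L_{\rm pair}\ge r^\ell$. ∎
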